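# On Uniform Laws of Large Numbers for Convolutional Neural Networks with Dilations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional neural network (CNN) that merges differently dilated channels turns a stationary input into a nonstationary output. We ask whether its pooled features can still be estimated from one realization, even if the dilations are chosen after the realization has been seen. For inputs subordinated to a stationary Gaussian field, we prove that almost every realization has convergent pooled features for all networks at once. No mixing is assumed. If the spectral measure has no atoms, the deviation from the mean tends to zero uniformly over bounded families of networks. It follows that the linear program of Zou, Balan and Singh, with its determinant factors deleted, is a pathwise Lipschitz bound in mean power. For a merge of channels with separated dilations, we determine the worst-case uniform error over all windows of radius at least $R$. It is of order $\sqrt{q\log(1/q)}$, where $q$ is the largest spectral mass of a ball of radius $1/R$.

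## I. Introduction

Textures and sounds are often modeled as stationary processes, and a CNN describes them by spatial averages of its feature maps. When the feature maps are stationary, as in the scattering transform [2], the ergodic theorem shows that these averages converge. Central limit theorems for pooled convolutional networks on time series are proved in [3].

Zou, Balan and Singh [1] consider a general architecture with convolutions, dilations $f(t)\mapsto f(Dt)$, and three types of merge. They bound its Lipschitz constant by a linear program and extend the bound to stationary inputs. For that extension they exclude dilations, because a signal as simple as $X(t)+X(3t)$ need not be stationary [1, Remark 1].

In their framework the dilation matrices are continuous parameters, just like the filter weights. This suggests the following question. *Does a single realization of the input obey a law of large numbers for all networks simultaneously, and what does uniformity over the dilations cost?*

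For fixed dilations, the pooled features are multiple ergodic averages. In discrete time, almost sure convergence of such averages was proved for two factors in [4], under quantitative mixing in [5], for distal systems in [6], and for mixing transformations in the recent preprint [7]. These results fix the dilations before discarding a null set. Our question involves a continuum of dilations, and in this respect it resembles the Wiener–Wintner theorem [8].

For Gaussian inputs with regular paths, the direct approach is to discretize the dilations and use Gaussian concentration. With $q(R)$ as in the abstract, this gives an error of order $\sqrt{q(R)\log R}$ on a window of radius $R$. Since $q(R)$ can tend to zero arbitrarily slowly for ergodic inputs, that bound need not tend to zero. We prove the following.

- One null set serves all filters, nonlinearities and dilation matrices (Theorem III.1).
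- The Lipschitz bound of [1], with its determinant factors deleted, holds pathwise in mean power (Corollary III.2).
- For separated dilations, $\log R$ can be replaced by $\log(1/q(R))$, even after taking a supremum over all larger windows (Theorem IV.1). This order is optimal (Proposition IV.2).

The main point is that dilations have bounded complexity when they are measured in the frequency domain, however large the window is. To use this we combine hypercontractivity [9], decoupling [10] and Dudley's sampling argument [11]. Chaining for Gaussian chaos is developed in [12], and the relation between entropy and pointwise ergodic theorems goes back to [13]. The sharp rate also uses the Gaussian Hölder inequality of [14].

Throughout, $\chi$ is the uniform probability measure on the unit ball of $\mathbb R^d$, and
$$\langle h\rangle_R=\int h(Rt)\,d\chi(t),\qquad M(h)=\lim_{R\to\infty}\langle h\rangle_R .$$
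The Fourier transform is $\hat\lambda(\xi)=\int e^{-2\pi i\xi\cdot s}d\lambda(s)$. Matrices carry the operator norm, and $\|\cdot\|_{\rm Fr}$ is the Frobenius norm. Constants $C,c>0$ may change from line to line.

Section II defines the networks and inputs. Section III states the strong law and the Lipschitz bound, Section IV states the rate, and Section V gives examples. The proofs are in the appendices.

## II. Networks and their inputs

### A. Networks

A *network* computes a real output signal $h$ from its input channels by finitely many operations of three kinds.

- *Convolution:* $h\mapsto g*h$, where $g$ is a signed measure with $\|g\|_w:=\int(1+|s|)^{d/2}d|g|(s)<\infty$.
- *Dilation:* $h\mapsto h(D\,\cdot)$, where $D\in GL_d(\mathbb R)$.
- *Pointwise operation:* $(h_1,\dots,h_r)\mapsto\sigma(h_1,\dots,h_r)$, where $\sigma$ is Lipschitz.

The last kind contains the nonlinearities and all three merges of [1]. Our filters form a smaller class than the bounded multipliers of [1], because they must act on sample paths of infinite energy. The class contains all Schwartz filters and all filters with finitely many taps. We set a convolution equal to zero wherever its integral does not converge absolutely.

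For $b\ge1$, let $\mathcal N_b$ be the family of networks in which the number of operations and all the quantities $r$, $\|g\|_w$, $\|D^{\pm1}\|$, $\operatorname{Lip}\sigma$ and $|\sigma(0)|$ are at most $b$.

Unfold a network into a tree, with one leaf for each path from an input to the output. If the path meets the dilations $D_1,\dots,D_m$ in this order, its *total dilation* is $D_1\cdots D_m$. The network is *nonresonant* if the difference of any two total dilations is either zero or invertible. Networks with scalar dilations are always nonresonant.

### B. Random inputs

Let $G$ be a centered, mean-square continuous, stationary Gaussian field on $\mathbb R^d$ with values in $\mathbb R^n$. We realize it as $G(t)=G(0)\circ T^t$, where $T$ is a jointly measurable, measure-preserving action on a probability space $\Omega$ whose $\sigma$-field is generated by $G$ up to null sets. Let $\mu$ be the sum of the spectral measures of the coordinates of $G$, and put
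$$q(R)=\sup_{\xi\in\mathbb R^d}\mu\{\xi':|\xi'-\xi|\le 1/R\}.$$
Then $q(R)\to0$ exactly when $\mu$ has no atoms, which is the classical condition for $G$ to be ergodic.

An input is *subordinated* to $G$ if each of its finitely many channels has the form $X(t)=x\circ T^t$ with $x\in L^2(\Omega)$. It need not be Gaussian, and $x$ may depend on the whole field.

The *decoupled output* $h^\sharp$ is obtained from the tree by feeding the same copy of the input to leaves with equal total dilation, and independent copies to leaves with different total dilations. It is a stationary process.

## III. A strong law for all networks

**Theorem III.1.** *Let the input be subordinated to $G$. There is an event of probability one on which the following statements hold.*

*(a) For every network, $M(h)$ and $M(h^2)$ exist. They do not change when $h$ is replaced by $h(D\,\cdot)$ with $D\in GL_d(\mathbb R)$.*

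*(b) If $\mu$ has no atoms, then for every $b$ and for $m=1,2$,*
$$\lim_{R\to\infty}\ \sup_{\mathcal N_b}\big|\langle h^m\rangle_R-\mathbb E\langle h^m\rangle_R\big|=0 .$$

*(c) If $\mu$ has no atoms, then $M(h^m)=\mathbb E\,[h^\sharp(0)^m]$ for every nonresonant network and $m=1,2$. If the covariance of $G$ tends to zero at infinity, this holds for every network.*

The proof is given in Appendix B. By part (a), dilations are isometries for the mean power. This gives a version of [1, Theorem V.2] with dilations.

Let $\Phi$ be a network in the layered framework of [1], with finitely many nodes and filters as in Section II-A. Compute its Bessel bounds $B_m^{(1)},B_m^{(2)},B_m^{(3)}$ as in [1, Section II], but with every dilation matrix replaced by the identity. Let $L^\circ$ be the value of the linear program of [1, Theorem III.1]. That is, $L^\circ$ is the maximum of $\sum_m z_m$ over $y_m,z_m\ge0$ subject to
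$$y_0=1,\quad y_m+z_m\le B_m^{(1)}y_{m-1},\quad y_m\le B_m^{(2)}y_{m-1},\quad z_m\le B_m^{(3)}y_{m-1},\tag{1}$$
where only the last constraint is imposed in the final layer.

**Corollary III.2.** *Let $X$ and $Y$ be subordinated to $G$. Almost surely, for every such $\Phi$,*
$$\sum_N M\big(|\Phi(X)_N-\Phi(Y)_N|^2\big)\le L^\circ\,M\big(|X-Y|^2\big),$$
*where $N$ runs over the feature output nodes. If $\mu$ has no atoms, the right side equals $L^\circ\,\mathbb E|X(0)-Y(0)|^2$.*

The proof is given in Appendix C.

## IV. The rate of convergence

Split $G$ into blocks $G_1,\dots,G_k$ such that each $G_j(0)$ has identity covariance. The blocks may be dependent, or even equal. For a Lipschitz function $F:\mathbb R^n\to\mathbb R$ and $\mathbf A=(A_1,\dots,A_k)$, consider
$$h_{\mathbf A}(t)=F\big(G_1(A_1t),\dots,G_k(A_kt)\big).$$
This covers $k$ dilation-free networks of any depth, with finitely many taps and a Gaussian input, whose outputs are dilated and then merged. In that case $G_j$ is obtained by whitening the translates of the input that the $j$-th network reads.

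Let $\mathcal A_b$ be the set of tuples with $\|A_j^{\pm1}\|\le b$ for all $j$ and $\|(A_j-A_l)^{-1}\|\le b$ for all $j\ne l$. With $\gamma$ the standard Gaussian measure on $\mathbb R^n$, define
$$\Delta_R=\sup_{R'\ge R}\ \sup_{\mathbf A\in\mathcal A_b}\Big|\langle h_{\mathbf A}\rangle_{R'}-\int F\,d\gamma\Big| .$$

**Theorem IV.1.** *Let $F$ have Lipschitz constant $L_c$, and suppose that $q=q(R)\le1/2$. Then*
$$\mathbb E\Delta_R\le C L_c\sqrt{q\log(1/q)},\qquad
\mathbb P\{\Delta_R>\mathbb E\Delta_R+r\}\le\exp\Big(-\frac{r^2}{CL_c^2\,q}\Big)\quad(r>0).$$
*The constant $C$ depends only on $d$, $n$ and $b$.*

The spectral measure enters only through the number $q(R)$. No decay of correlations and no modulus of continuity is required. The bound is attained by a Type III merge of two dilates of a finitely dependent process.

**Proposition IV.2.** *Let $d=1$, and let $G_1=G_2=X$ have covariance $(1-|t|)_+$. Take $F(y_1,y_2)=\sin y_1\sin y_2$ and $b=3$. Then $q(R)\asymp1/R$, and for all large $R$,*
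$$\mathbb E\Delta_R\ge c\sqrt{q(R)\log(1/q(R))}.$$

The proofs are given in Appendices D and E. In this example the error for one dilation and one window is $O(\sqrt{q(R)})$, so the logarithm is the price of uniformity.

## V. Examples

### A. The signal $X(t)+X(at)$

Let $X$ be an ergodic Gaussian process on $\mathbb R$ with mean zero and variance one. By Theorem III.1(c), almost every realization satisfies
$$M\big(|X(t)+X(at)|\big)=2/\sqrt\pi\qquad\text{for all }a\notin\{0,1\}.$$

The example in [1, Remark 1] is $X(t)=\cos(t+\theta)$ with $\theta$ uniform. It is subordinated to a Gaussian process with atomic spectrum. The mean power of $X(t)+X(at)$ is $1$ for $|a|\ne0,1$, is $2$ for $a=1$, and is the random number $1+\cos2\theta$ for $a=-1$. Thus (b) and (c) can fail when $\mu$ has atoms, even if the input itself is ergodic.

### B. The determinant factors

For $f\mapsto f(t)+f(3t)$, the finite-energy bound of [1] is $2(1+1/3)=8/3$, while $L^\circ=4$. The inputs $X$ and $X+1$ give a power ratio of $4$. So the determinant factors cannot be kept in Corollary III.2.

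### C. Very long memory

Let $d=1$. Suppose the spectral density is comparable to $|\xi|^{-1}\log^{-2}(1/|\xi|)$ near zero and bounded elsewhere. Then $q(R)\asymp1/\log R$, and the bound $\sqrt{q(R)\log R}$ gives nothing. Theorem IV.1 gives a uniform error of $O(\sqrt{\log\log R/\log R})$.

## VI. Conclusion

Merging dilated channels destroys stationarity, but for inputs subordinated to a Gaussian field one realization still obeys a strong law for all networks. For separated dilations we found the exact worst-case order of the uniform error. Two questions remain. We do not know whether the same rate, with centering at the mean, holds uniformly near resonant dilations. We also do not know whether Theorem III.1(a) holds for every stationary input of finite variance.

## Appendix A. Four lemmas

Let $\mathcal H\subset L^2(\Omega)$ be the real Gaussian space spanned by the coordinates of $G$, and write $U^su=u\circ T^s$. Each $u\in\mathcal H$ has a spectral measure $\mu_u\ll\mu$. Define $q_u$ from $\mu_u$ as $q$ was defined from $\mu$. The first lemma is a large sieve inequality.

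**Lemma A.1.** *If $\|A^{-1}\|\le b/R$ and $u,u'\in\mathcal H$, then*
$$\int|\langle U^{At}u,u'\rangle|^2d\chi(t)\le C_{d,b}\,q_u(R)\,\|u'\|^2 .$$
*Equivalently, $\|\int a(t)U^{At}u\,d\chi\|^2\le C_{d,b}\,q_u(R)\int a^2d\chi$ for all $a\in L^2(\chi)$.*

*Proof.* By the spectral theorem, $\langle U^su,u'\rangle=\int e^{2\pi i\xi\cdot s}\beta\,d\mu_u$ with $\|\beta\|_{L^2(\mu_u)}\le\|u'\|$. Since $d\chi\le Ce^{-\pi|t|^2}dt$, the left side is at most
$$C\iint e^{-\pi|A^\top(\xi-\xi')|^2}|\beta(\xi)||\beta(\xi')|\,d\mu_u\,d\mu_u
\le C\|u'\|^2\sup_\xi\int e^{-\pi R^2|\xi-\xi'|^2/b^2}d\mu_u(\xi').$$
Summing over a grid of cubes of diameter $1/R$ bounds the last integral by $Cq_u(R)$. The second statement follows by duality. ∎

For $\mathbf A\in GL_d^k$, let $\lambda_{\mathbf A}$ be the image of $\chi$ under $t\mapsto\mathbf At:=(A_1t,\dots,A_kt)$. Its Fourier transform is
$$\hat\lambda_{\mathbf A}(\zeta)=\hat\chi\Big(\sum_jA_j^\top\zeta_j\Big),\qquad\zeta\in(\mathbb R^d)^k.\tag{2}$$
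For a probability measure $\nu$ on $\mathbb R^{dk}$, put $\rho_\nu(\mathbf A,\mathbf A')=\|\hat\lambda_{\mathbf A}-\hat\lambda_{\mathbf A'}\|_{L^2(\nu)}$. Set $V=8kd^2$ and $p=4V$.

**Lemma A.2.** *For $0<\varepsilon\le1$, every $\varepsilon$-separated subset of $(GL_d^k,\rho_\nu)$ has at most $C\varepsilon^{-V}$ elements. The constant depends only on $d$ and $k$.*

*Proof.* Take $N\ge2$ separated tuples. The functions (2) are bounded by $1$, so any two of them differ by more than $\varepsilon/2$ on a set of $\nu$-measure at least $\varepsilon^2/6$. Sample $\ell=\lceil12\varepsilon^{-2}\log N\rceil$ independent points from $\nu$. With positive probability, every pair differs by more than $\varepsilon/2$ at one of these points. Fix such points.

The function $\hat\chi$ is Lipschitz and is $O(1/|\xi|)$. Hence $C\varepsilon^{-2}$ axis-parallel hyperplanes cut $\mathbb R^d$ into cells on which it oscillates by at most $\varepsilon/2$. For each sample point $\zeta$, pull their equations back by the linear map $\mathbf A\mapsto\sum_jA_j^\top\zeta_j$. We obtain $C\ell\varepsilon^{-2}$ affine functions on $\mathbb R^{kd^2}$, and the $N$ tuples have distinct sign patterns. The usual count of faces in a hyperplane arrangement gives
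$$N\le(C\varepsilon^{-4}\log N)^{kd^2}\le C\varepsilon^{-4kd^2}\sqrt N .\qquad∎$$

Call a bounded, jointly measurable random function $Q$ on $\mathbb R^{dk}$ *$S$-dominated* if there is a probability measure $\nu$ such that
$$\Big\|\int Q\,d\lambda\Big\|_{L^p(\Omega)}\le S\,\|\hat\lambda\|_{L^2(\nu)}\tag{3}$$
for all finite complex measures $\lambda$. In that case $Q*\psi$ is $\|\psi\|_1S$-dominated for $\psi\in L^1$. If each $Q_l$ is $S_l$-dominated, a finite sum $\sum c_lQ_l$ is $\sum|c_l|S_l$-dominated: take the mixture of the $\nu_l$ with weights proportional to $|c_l|S_l$.

**Lemma A.3.** *Let $u_1,\dots,u_k\in\mathcal H$ and $\Lambda=\sum_j\|u_j\|$. Then $Q(\mathbf s)=\exp(i\sum_jU^{s_j}u_j)$ is $e^{kp\Lambda^2}$-dominated.*

*Proof.* For a centered real Gaussian variable $v$, put $\mathcal E(v)=\exp(iv+\|v\|^2/2)$. We use three standard facts about variables in a Gaussian space [9].

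1. $\mathbb E\,\mathcal E(v)\overline{\mathcal E(v')}=e^{\langle v,v'\rangle}$.
2. Conditioning on a closed Gaussian subspace sends $\mathcal E(v)$ to $\mathcal E(\Pi v)$, where $\Pi$ is the orthogonal projection.
3. The map $\mathcal E(\sqrt{p-1}\,v)\mapsto\mathcal E(v)$ extends to a linear contraction from $L^2$ to $L^p$. This is Nelson's hypercontractivity theorem.

Let $v(\mathbf s)=\sum_jU^{s_j}u_j$. On the product space $\Omega^k$, write $u^{(j)}$ for $u$ evaluated at the $j$-th coordinate. The map $u\mapsto\tilde u=k^{-1/2}\sum_lu^{(l)}$ is an isometry onto a Gaussian subspace, and the projection of $u^{(j)}$ onto that subspace is $k^{-1/2}\tilde u$. Therefore
$$w(\mathbf s)=\sqrt{k(p-1)}\,\sum_j(U^{s_j}u_j)^{(j)}$$
projects to $\sqrt{p-1}\,\tilde v(\mathbf s)$. Facts 3, 2 and 1 give
$$\Big\|\int\mathcal E(v)\,d\lambda\Big\|_p^2\le\Big\|\int\mathcal E(w)\,d\lambda\Big\|_2^2
=\iint\exp\Big(k(p-1)\sum_j\langle U^{s_j-s_j'}u_j,u_j\rangle\Big)d\lambda(\mathbf s)\,d\bar\lambda(\mathbf s').$$
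The kernel is a continuous positive definite function of $\mathbf s-\mathbf s'$. By Bochner's theorem, the right side is $\int|\hat\lambda|^2d\nu_0$ for a measure $\nu_0$ of mass at most $e^{k(p-1)\Lambda^2}$.

Next, $\|v(\mathbf s)\|^2=\sum_{j,l}\langle U^{s_j-s_l}u_j,u_l\rangle$ is the Fourier transform of a measure of total variation at most $\Lambda^2$. The exponential series gives $e^{-\|v(\mathbf s)\|^2/2}=\hat\tau(\mathbf s)$ with $\|\tau\|\le e^{\Lambda^2/2}$. Since $Q=\hat\tau\,\mathcal E(v)$, the Minkowski and Cauchy–Schwarz inequalities give
$$\Big\|\int Q\,d\lambda\Big\|_p\le\int\|\hat\lambda(\cdot+\eta)\|_{L^2(\nu_0)}\,d|\tau|(\eta)
\le\Big(\|\tau\|\int|\hat\lambda|^2\,d(\nu_0*|\tau|)\Big)^{1/2}.$$
The measure $\|\tau\|\,\nu_0*|\tau|$ has mass at most $e^{kp\Lambda^2}$. Normalizing it proves (3). ∎

**Lemma A.4.** *Let $Q$ satisfy (3), and suppose that $Z_{\mathbf A}=\int Q\,d\lambda_{\mathbf A}$ is almost surely continuous on $GL_d^k$. Then for $0<\varepsilon\le1$,*
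$$\mathbb E\sup_{\rho_\nu(\mathbf A,\mathbf A')\le\varepsilon}|Z_{\mathbf A}-Z_{\mathbf A'}|\le CS\sqrt\varepsilon.\tag{4}$$
*Moreover, every $\mathcal T\subset GL_d^k$ has a subset $\mathcal T'$ with $|\mathcal T'|\le C\varepsilon^{-V}$ and*
$$\mathbb E\sup_{\mathcal T}|Z-\mathbb EZ|\le\mathbb E\max_{\mathcal T'}|Z-\mathbb EZ|+CS\sqrt\varepsilon.\tag{5}$$

*Proof.* By Lemma A.2 there are $2^{-l}$-nets $E_l$ with $|E_l|\le C2^{lV}$. Consider the pairs in $E_l\cup E_{l+1}$ at distance at most $3\cdot2^{-l}$. By (3), the expected maximum of their increments is at most
$$(C2^{2lV})^{1/p}\cdot3S2^{-l}\le CS2^{-l/2}.$$
For each fixed $\mathbf A$, the values of $Z$ at its nearest points in $E_l$ converge almost surely to $Z_{\mathbf A}$, again by (3). Telescoping from the level $l$ with $\varepsilon\le2^{-l}<2\varepsilon$ proves (4) for any countable set of pairs. Path continuity extends it to all pairs. For (5), take a maximal $\varepsilon$-separated subset of $\mathcal T$. ∎

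## Appendix B. Proof of Theorem III.1

*Step 1: an algebra of test functions.* Fix a countable, dense, symmetric set $\mathcal H_0\subset\mathcal H$. For $u\in\mathcal H_0$ and $\psi\in L^1(\mathbb R^d)$, put
$$f_{u,\psi}=\int\psi(s)\,e^{iu}\circ T^s\,ds.$$
Let $\mathcal C$ be the unital self-adjoint algebra generated by these functions, closed in the supremum norm. Let $\mathcal C_k$ be the closed span of the products $f_1(\omega_1)\cdots f_k(\omega_k)$ with $f_j\in\mathcal C$. These algebras are separable, and translations of the coordinates act on them continuously in norm. The algebra $\mathcal C$ is dense in $L^2(\Omega)$, since the exponentials $e^{iu}$ span a dense subspace.

For $H\in\mathcal C_k$, write
$$Z_{\mathbf A}(H)=\int H(T^{A_1t}\omega,\dots,T^{A_kt}\omega)\,d\chi(t),\qquad
\mathcal T_R=\{\mathbf A:\|A_j^{-1}\|\le1/R\text{ for all }j\}.$$
We claim that, on one event of probability one, the following hold for all $k$ and all $H\in\mathcal C_k$.

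- **(P1)** For every $\mathbf A\in GL_d^k$, the limit of $Z_{R\mathbf A}(H)$ exists. It is the same for $\mathbf AD=(A_1D,\dots,A_kD)$ whenever $D$ is invertible.
- **(P2)** If $\mu$ has no atoms, $\sup_{\mathcal T_R}|Z(H)-\mathbb EZ(H)|\to0$, uniformly for $H$ in compact sets.
- **(P3)** Under either hypothesis of (c), $\mathbb EZ_{R\mathbf A}(H)\to\mathbb EH(\omega_1,\dots,\omega_k)$. Here equal matrices share one sample point, and distinct matrices have independent ones.

First let $H=\prod_jf_{u_j,\psi_j}(\omega_j)$. Lemma A.3 and the remark after (3) show that Lemma A.4 applies to $Z(H)$. The supremum in (4) is monotone in $\varepsilon$, so $Z(H)$ is almost surely uniformly continuous for $\rho_\nu$. By (2) and dominated convergence, both $\hat\lambda_{R\mathbf A}$ and $\hat\lambda_{R\mathbf AD}$ converge in $L^2(\nu)$ to the indicator of $\{\sum_jA_j^\top\zeta_j=0\}$. This proves (P1) for all $\mathbf A$ and $D$ at once.

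For $v,v'\in\mathcal H$ we have
$$|\operatorname{Cov}(e^{iv},e^{iv'})|=e^{-(\|v\|^2+\|v'\|^2)/2}\,|e^{\langle v,v'\rangle}-1|\le|\langle v,v'\rangle|.$$
Hence Lemma A.1 gives $\sup_{\mathcal T_R}\operatorname{Var}Z(H)\le C_H\sum_jq_{u_j}(R)^{1/2}$, which tends to zero if $\mu$ has no atoms. Apply (5) to $\mathcal T_R$, let $R\to\infty$, and then let $\varepsilon\to0$. The supremum in (P2) tends to zero in mean. It decreases with $R$, so it also tends to zero almost surely.

For (P3), the function $Q$ of Lemma A.3 satisfies
$$\mathbb EQ(R\mathbf At+\mathbf s)=\exp\Big(-\tfrac12\sum_{j,l}\langle U^{R(A_j-A_l)t+s_j-s_l}u_j,u_l\rangle\Big).$$
The terms with $A_j\ne A_l$ tend to zero in $L^2(\chi)$. This follows from Lemma A.1 in the nonresonant case, and from dominated convergence when the covariance vanishes at infinity. The remaining terms give the expectation for independent copies. Integration against $\prod_j\psi_j(s_j)$ proves (P3).

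Several generators in the same coordinate are handled by repeating a matrix $A_j$. Since $|Z_{\mathbf A}(H)|\le\|H\|_\infty$, linearity and separability now prove the claim, including uniformity on compact sets.

*Step 2: inputs in $\mathcal C$.* Suppose each input channel is given by a real function in $\mathcal C$. If leaf $j$ of the tree receives the realization $\omega_j$, the output is
$$H(T^{A_1t}\omega_1,\dots,T^{A_kt}\omega_k),$$
where the $A_j$ are the total dilations and $H\in\mathcal C_k$. As the network ranges over $\mathcal N_b$, the number $k$ is bounded, the $A_j$ stay in a compact subset of $GL_d$, and $H$ stays in a relatively compact set. We check these assertions by induction over the operations.

- A dilation replaces $\mathbf A$ by $\mathbf AD$ and preserves $H$.
- A pointwise operation concatenates the lists of leaves and forms $\sigma(H_1,\dots,H_r)$. This lies in the algebra by the Weierstrass theorem. Compactness follows from the Arzelà–Ascoli theorem applied to the functions $\sigma$.
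- A convolution replaces $H$ by $\int H\circ(T^{-A_1s},\dots,T^{-A_ks})\,dg(s)$. The part with $|s|\le r$ lies in a multiple of the closed absolutely convex hull of a compact set, which is compact. The rest has norm $O(r^{-d/2})$. So the resulting set is totally bounded.

We have $\langle h^m\rangle_R=Z_{R\mathbf A}(H^m)$, and $R\mathbf A\in\mathcal T_{cR}$ with $c=c(b)$. Thus (P1)–(P3) give (a)–(c) for these inputs.

*Step 3: general inputs.* For $R\ge1$, put $\|h\|_{(R)}=\sup_{R'\ge R}\langle |h|^2\rangle_{R'}^{1/2}$. Minkowski's inequality and a change of variables give
$$\|g*h\|_{(R)}\le\|g\|_w\|h\|_{(R)},\qquad\|h(D\,\cdot)\|_{(R)}\le b^d\|h\|_{(R)}\quad\text{if }\|D^{\pm1}\|\le b.\tag{6}$$
Hence the outputs of a network in $\mathcal N_b$ on two inputs satisfy
$$\|h-h'\|_{(R)}\le C_b\|X-X'\|_{(R)},\qquad\|h\|_{(R)}\le C_b(1+\|X\|_{(R)}).$$
The same bounds hold in the norm $\sup_t\|h(t)\|_{L^2(\Omega)}$, both for the network and for its decoupled version.

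Choose $x_l$ with real coordinates in $\mathcal C$ and $\sum_l\|x-x_l\|_2^2<\infty$. By Wiener's ergodic theorem [15], almost surely
$$\lim_{R\to\infty}\|X-X_l\|_{(R)}^2=\mathbb E(|x-x_l|^2\mid\mathcal I),$$
where $\mathcal I$ is the invariant $\sigma$-field. The right side is almost surely summable in $l$. These exceptional sets do not depend on the network. Apply Step 2 to $x_l$ and let $l\to\infty$, using Cauchy–Schwarz for the squares. ∎

## Appendix C. Proof of Corollary III.2

Fix a realization in the event constructed above for the pair $(X,Y)$. Consider all signals computed by networks from $X$, $Y$ and real inputs in $\mathcal C$. They form a vector space, and Appendix B proves (a) for all of them. By polarization, $M(hh')$ is a semi-inner product on this space. Pass to the associated Hilbert space.

Dilations are isometries by (a). Translations are isometries too, as one sees by placing a translated ball between two centered balls.

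Signals with inputs in $\mathcal C$ are bounded and uniformly continuous, and they are dense by Step 3. On these signals translation is continuous, and $g*h$ is the vector integral of the translates of $h$. By (6), both facts extend to the whole space. Stone's theorem therefore gives, for every matrix of filters,
$$\sum_iM\Big(\Big|\sum_jg_{ij}*h_j\Big|^2\Big)\le\sup_\xi\|(\hat g_{ij}(\xi))\|^2\sum_jM(h_j^2).$$

The estimates for nonlinearities and merges in [1, Appendix A] come from pointwise inequalities between squares, so they are preserved by $M$. Let $y_m$ and $z_m$ be the total powers of the differences at the hidden and feature outputs of layer $m$, with $y_0=M(|X-Y|^2)$. The preceding facts give the three inequalities in (1), with every dilation contributing the factor $1$. Homogeneity gives $\sum_mz_m\le L^\circ y_0$. The last assertion is the ergodic theorem. ∎

## Appendix D. Proof of Theorem IV.1

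Assume $L_c=1$ and $F(0)=0$. Let $\mathcal T=\{R'\mathbf A:R'\ge R,\ \mathbf A\in\mathcal A_b\}$. For $\mathbf A\in\mathcal T$, put
$$Y(t)=(G_j(A_jt))_j,\qquad\Sigma(t)=\operatorname{Cov}Y(t),\qquad Z_{\mathbf A}(F)=\int F(Y(t))\,d\chi(t),$$
and write $\bar Z=Z-\mathbb EZ$. The paths of $G$ are locally square integrable, so $Z_{\mathbf A}(F)$ is continuous on $GL_d^k$. Lemma A.1, applied to $A_j$ and to $A_j-A_l$, gives
$$\operatorname{Var}\int a\cdot Y\,d\chi\le C_0\,q\int|a|^2d\chi,\qquad\int\|\Sigma-I\|_{\rm Fr}^2\,d\chi\le Cq.\tag{7}$$

*Step 1: tail and bias.* We use Gaussian concentration [16] in the following form. If $f$ is a $1$-Lipschitz function of a Gaussian element of a separable Banach space, with weak variance at most $v$, then $\log\mathbb Ee^{\theta(f-\mathbb Ef)}\le v\theta^2/2$.

By (7), any finite collection of the fields $Y$ has weak variance at most $C_0q$ for the maximum of the $L^2(\chi)$ norms. Passing to a countable dense subset of $\mathcal T$ proves the tail bound, once $\mathbb E\Delta_R$ is known to be finite.

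Coupling $\Sigma^{1/2}\xi$ with $\xi\sim\gamma$, and using $\|\Sigma^{1/2}-I\|_{\rm Fr}\le\|\Sigma-I\|_{\rm Fr}$, gives
$$\Big|\mathbb EZ_{\mathbf A}(F)-\int F\,d\gamma\Big|\le C\sqrt q .$$
Choose $J\ge1$ with $q^{-1/2}\le2^J<2q^{-1/2}$. It remains to show that $\mathbb E\sup_{\mathcal T}|\bar Z(F)|\le C\sqrt{qJ}$.

*Step 2: decomposition of $F$.* Precompose $F$, in each coordinate, with the triangle wave of period $2^{J+2}$ that is the identity on $[-2^J,2^J]$. This changes $F(y)$ by at most $2^{1-J}|y|^2$. Wiener's maximal inequality in $L^2$ [15], applied to $|G|^2$, gives $\mathbb E\sup_{\mathcal T}\int|Y|^2d\chi\le C$. So, at a cost of $C\sqrt q$, we may assume that $F$ is periodic, $1$-Lipschitz and bounded by $C2^J$.

Take a real Schwartz function $\kappa$ on $\mathbb R^n$ whose Fourier transform equals $1$ on $|\xi|\le1/2$ and vanishes on $|\xi|\ge1$. Put $\kappa_l=2^{ln}\kappa(2^l\cdot)$ and
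$$F_0=\kappa*F,\qquad F_l=(\kappa_l-\kappa_{l-1})*F,\qquad s_l^2=\int F_l(y)^2e^{-|y|^2/3}dy\quad(l\ge1).$$
The Lipschitz condition gives
$$\operatorname{Lip}F_0\le C,\qquad\|F_l\|_\infty\le C2^{-l}\ \ (l\ge1),\qquad\Big\|F-\sum_{l=0}^JF_l\Big\|_\infty\le C\sqrt q.$$
We also have the standard Littlewood–Paley estimate
$$\sum_{l\ge1}4^ls_l^2\le C.\tag{8}$$
To see this, fix $z\in\mathbb R^n$. Use a smooth cutoff to write $F-F(z)=F'+F''$, where $F'$ is supported in $|y-z|\le3$ and $F''$ vanishes on $|y-z|\le2$. By Plancherel's theorem,
$$\sum_l4^l\|(\kappa_l-\kappa_{l-1})*F'\|_2^2\le C\|\nabla F'\|_2^2\le C.$$
On $|y-z|\le1$, the decay of $\kappa$ and the bound $|F''(y)|\le|y-z|$ give $|(\kappa_l-\kappa_{l-1})*F''|\le C4^{-l}$. Thus $\sum_l4^l\int_{|y-z|\le1}F_l^2\le C$ uniformly in $z$, and (8) follows.

*Step 3: reduction to finitely many dilations.* For $l\le J$, the function $F_l$ is a trigonometric polynomial. It has at most $C2^{2nJ}$ terms, its frequencies have size at most $2^l$, and its coefficients have size at most $C2^J$. By Lemma A.3, the random function $F_l(G_1(s_1),\dots,G_k(s_k))$ is $S_l$-dominated with $S_l=e^{C(4^l+J)}$. Apply (5) with $\sqrt\varepsilon=q/S_l$. We obtain a finite set $\mathcal T^{(l)}\subset\mathcal T$ with
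$$\log(2|\mathcal T^{(l)}|)\le C(4^l+J),\qquad
\mathbb E\sup_{\mathcal T}|\bar Z(F_l)|\le\mathbb E\max_{\mathcal T^{(l)}}|\bar Z(F_l)|+Cq.\tag{9}$$

*Step 4: a Bernstein inequality.* We use [14, Theorem 1]. Let $Y_1,\dots,Y_m$ be centered and jointly Gaussian, and suppose that $\operatorname{Var}\sum a_i\cdot Y_i\le\sum p_i\operatorname{Var}(a_i\cdot Y_i)$ for all vectors $a_i$. Then
$$\mathbb E\prod_if_i(Y_i)\le\prod_i\|f_i(Y_i)\|_{p_i}\qquad\text{for all measurable }f_i\ge0.$$

Fix $\mathbf A\in\mathcal T$ and $l\ge1$, and let $E=\{|t|\le1:\|\Sigma(t)-I\|\le1/2\}$. By (7), $\chi(E^c)\le Cq$. So $E^c$ contributes at most $Cq2^{-l}$ to $|\bar Z_{\mathbf A}(F_l)|$.

Partition $E$, up to a null set, into cells of small diameter and masses $w_i>0$. Let $Y_i$ be the average of $Y$ over cell $i$. By mean-square continuity, $\operatorname{Cov}Y_i\succeq I/4$ when the partition is fine enough. Apply (7) to the step function with values $a_i/w_i$. This verifies the hypothesis above with $p_i=4C_0q/w_i$.

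Put $\eta_i=F_l(Y_i)-\mathbb EF_l(Y_i)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we obtain for $|\theta|\le c2^l/q$
$$\log\mathbb Ee^{\theta\sum_iw_i\eta_i}\le\sum_i\frac{w_i}{4C_0q}\log\mathbb Ee^{4C_0q\theta\eta_i}\le4C_0q\,\theta^2\sum_iw_i\,\mathbb EF_l(Y_i)^2 .$$
Let the mesh tend to zero. The limit may be taken because $F_l$ is bounded and Lipschitz. For $t\in E$ the density of $Y(t)$ is at most $Ce^{-|y|^2/3}$. Hence the contribution $\bar Z^E$ of $E$ to $\bar Z_{\mathbf A}(F_l)$ satisfies
$$\log\mathbb Ee^{\theta\bar Z^E}\le Cq\,s_l^2\,\theta^2,\qquad|\theta|\le c2^l/q.\tag{10}$$

*Step 5: summation.* Suppose $N$ variables have logarithmic moment generating functions at most $v\theta^2$ for $|\theta|\le1/w$. By Jensen's inequality, their expected maximal modulus is at most $2\sqrt{v\log2N}+w\log2N$.

For $F_0$, Gaussian concentration and (9) therefore give the bound $C\sqrt{qJ}$. For $1\le l\le J$, (9) and (10) give
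$$\mathbb E\sup_{\mathcal T}|\bar Z(F_l)|\le C\Big(s_l\sqrt q\,(2^l+\sqrt J)+q\,2^{-l}(4^l+J)\Big).$$
By (8) and Cauchy–Schwarz, $\sum_{l\le J}2^ls_l\le C\sqrt J$ and $\sum_ls_l\le C$. Also $q(2^J+J)\le C\sqrt q$. The total is at most $C\sqrt{qJ}$. Since $J\asymp\log(1/q)$, the theorem follows. ∎

## Appendix E. Proof of Proposition IV.2

The spectral density of $X$ is $(\sin\pi\xi/\pi\xi)^2$, so $q(R)\asymp1/R$. For $a\in[2,3]$ we have $(1,a)\in\mathcal A_3$. Put
$$I_a=\int_{-R}^R\sin X(t)\,\sin X(at)\,dt .$$
Since $\int F\,d\gamma=0$, we have $\Delta_R\ge\max_aI_a/(2R)$.

The process $\sin X$ is centered and $1$-dependent, with covariance $\Gamma(t)=e^{-1}\sinh((1-|t|)_+)\ge0$. In particular $\mathbb EI_a=O(1)$. We claim that, for $a,a'\in[2,3]$ and $\max(|t|,|t'|)\ge10$,
$$\mathbb E\big[\sin X(t)\sin X(at)\sin X(t')\sin X(a't')\big]=\Gamma(t-t')\,\Gamma(at-a't').$$
Indeed, suppose $|t'|\ge|t|$. If $|at-a't'|>1$, the point $a't'$ is isolated from the other three, and both sides vanish. Otherwise the pairs $\{t,t'\}$ and $\{at,a't'\}$ are more than $1$ apart, and the expectation factors.

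The right side is nonzero only if $|t-t'|\le1$ and $|a-a'||t'|\le4$. Hence, for large $R$,
$$cR\le\operatorname{Var}I_a\le CR,\qquad|\operatorname{Cov}(I_a,I_{a'})|\le C/|a-a'|\quad(a\ne a').\tag{11}$$

Split $[-R,R]$ into intervals of length at most one. Then $I_a$ and $I_a+I_{a'}$ are sums of $O(R)$ bounded variables with a dependency graph of bounded degree. The $r$-th cumulant of such a sum has modulus at most $C^rr!\,R$ [17, Chapter 9]. Set $\theta=\beta\sqrt{\log R/R}$, where $\beta>0$ is a small constant. Since $R\theta^3\to0$, each such sum $I$ satisfies
$$\log\mathbb Ee^{\theta I}=\tfrac12\theta^2\operatorname{Var}I+o(1),$$
uniformly in $a$ and $a'$.

Take $N=\lfloor\sqrt R\rfloor$ equally spaced values of $a$ in $[2,3]$, and let $W_a=e^{\theta I_a}/\mathbb Ee^{\theta I_a}$. By (11), $\mathbb EW_aW_{a'}=1+o(1)$ for $a\ne a'$. If $\beta$ is small enough, then also $\mathbb EW_a^2\le2R^{C\beta^2}\le N$. So $N^{-1}\sum_aW_a$ has mean $1$ and second moment at most $3$.

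By the Paley–Zygmund inequality, this average is at least $1/2$ with probability at least $1/12$. On that event some $a$ satisfies
$$I_a\ge\tfrac12\theta\operatorname{Var}I_a-1/\theta\ge c\sqrt{R\log R}.$$
Therefore $\mathbb E\Delta_R\ge c\sqrt{\log R/R}$. ∎
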